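# Neural Injective Functions of Asymptotically Optimal Width for Multisets and Measures via a Borsuk–Ulam Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Amir, Gortler, Avni, Ravina and Dym proved that $2nd+1$ neurons with an analytic non-polynomial activation, followed by summation, map multisets of at most $n$ points in $\mathbb R^d$ injectively. Their lower bound is $nd$, and they asked whether the gap can be closed.

We close it asymptotically. On bounded alphabets $(2n-1)d$ neurons suffice. Conversely, every continuous injective multiset function, neural or not, needs $(2-o(1))nd$ coordinates as $\min(n,d)\to\infty$. When $n$ is a power of two, the optimal width is $(2n-1)d-O_n(\log d)$. The lower bound rests on a Borsuk–Ulam theorem in Morava $E$-theory.

As corollaries, we determine asymptotically the latent dimension that Deep Sets needs for universality, and the least target dimension of a $k$-regular map on $\mathbb R^d$.

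## 1 Introduction

Point clouds and vertex neighborhoods in graphs are multisets: their elements may repeat and have no order. The Deep Sets architecture [19] encodes a multiset by the *moment* of a function $f:\Omega\to\mathbb R^m$,
$$\hat f(\{\!\{\mathbf x_1,\dots,\mathbf x_k\}\!\})=\sum_{i=1}^k f(\mathbf x_i).$$
Later layers cannot recover what this step discards. One therefore wants $\hat f$ to be injective, with an *embedding dimension* $m$ that is as small as possible.

For $n$ points on the line the optimal dimension is $n$ [18]. For $n$ points in $\mathbb R^d$, Dym and Gortler [11] reached $2nd+1$ with polynomials, and Amir et al. [1] reached the same number with shallow networks. Dym et al. [12] obtained $(2n-1)d$ with sorting-based embeddings, which are not moments.

The lower bound in these works is $nd$, which follows from invariance of domain [1, 14]. If $f$ may depend on the function being approximated, Syed, Nambiar and Siegel [16] recently showed that universality still requires $m\ge(n-1)d$. In both problems a factor of two separates the bounds. We show that this factor is unavoidable.

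### 1.1 Problem Statement

We use the terminology of [1]. For an *alphabet* $\Omega\subseteq\mathbb R^d$, let $\mathcal S_{\le n}(\Omega)$ consist of the multisets of at most $n$ points of $\Omega$. Let $\mathcal S_n(\Omega)$ consist of those with exactly $n$ points, topologized as a quotient of $\Omega^n$. Let $\mathcal M_{\le n}(\Omega)$ consist of the signed measures supported on at most $n$ points, and put $\hat f(\mu)=\int f\,d\mu$. We call $f$ *moment injective* on one of these spaces if $\hat f$ is injective there.

**Main Questions:** (a) Can a network be moment injective with fewer neurons than in [1]? (b) Can any continuous multiset function come close to the dimension $nd$?

## 2 Main Results

We consider shallow networks $f(\mathbf x)=\sigma(\mathbf A\mathbf x+\mathbf b)$ of width $m$, where $\mathbf A\in\mathbb R^{m\times d}$, $\mathbf b\in\mathbb R^m$, and $\sigma:\mathbb R\to\mathbb R$ acts entrywise.

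**Theorem 2.1.** *Let $\sigma$ be analytic and non-polynomial, and let $\Omega\subset\mathbb R^d$ be bounded with non-empty interior. Let $m_\sigma$ be the least width of a shallow network that is moment injective on $\mathcal S_{\le n}(\Omega)$. Let $m_{\rm cont}$ be the least $m$ for which a continuous injection $\mathcal S_n(\Omega)\to\mathbb R^m$ exists. Then, with an absolute constant $C$,*
$$\Big(2-C\,\frac{\log 2n}{n}-C\,2^{-\frac12\sqrt{\log d}}\Big)nd\ \le\ m_{\rm cont}\ \le\ m_\sigma\ \le\ (2n-1)d. \tag{1}$$
*Moreover, if $\alpha(n)$ is the number of ones in the binary expansion of $n$, then*
$$m_{\rm cont}\ \ge\ (2n-\alpha(n))\,d-O_n(\log 2d). \tag{2}$$

The bounds in (1) agree to leading order whenever $n$ and $d$ both grow, at any relative rate. When $n$ is a power of two, (2) matches the upper bound up to a term logarithmic in $d$. Table 1 also lists our results for measures and for universality.

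| | Multisets | Measures | Universality of Deep Sets |
|---|---|---|---|
| Width in [1] | $2nd+1$ | $2n(d+1)+1$ | $2nd+1$ |
| **Width here** | $(2n-1)d$ | $(2n-1)(d+1)$ | $(2n-1)d$ |
| **Lower bound here** | $(2-o(1))nd$ | $(2-o(1))nd$ | $(2-o(1))nd$ |
| Lower bound in [1, 16] | $nd$ | $n(d+1)$ | $(n-1)d$ |

**Table 1.** Our widths are for bounded alphabets. On all of $\mathbb R^d$ they hold after one extra layer of width $d$. The $o(1)$ terms tend to zero as $\min(n,d)\to\infty$.

**Relation to $k$-regular maps.** A continuous map is *$k$-regular* if it sends any $k$ distinct points to linearly independent vectors. Moment injectivity on $\mathcal M_{\le n}$ is the same as $2n$-regularity, so more is known about measures than [1] records. Buczyński et al. [6] constructed $k$-regular maps $\mathbb R^d\to\mathbb R^{(k-1)(d+1)}$. Our upper bound for measures shows that networks attain their dimension.

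When $d$ is a power of two, Chisholm [7] proved the lower bound $(k-\alpha(k))d+\alpha(k)$. It was claimed for every $d$ in [4], but the proof was found to be invalid in [5]. The corrected bounds in [5] come from Stiefel–Whitney classes, depend on the binary expansion of $d$, and are in general weaker. We recover the claimed bound for every $d$, up to $O_k(\log d)$. Note that lower bounds pass from multisets to measures, and not in the other direction.

### 2.1 Notation

Logarithms are to base 2, and $\nu$ is the 2-adic valuation. The unit sphere of $V$ is $S(V)$. In a ring, $x\sim y$ means that $x$ is a unit multiple of $y$. The dimension of a subset of a Euclidean space is its Hausdorff dimension, and a set of negative dimension is empty.

## 3 Moment injectivity with fewer neurons

**Theorem 3.1.** *Let $\sigma$ be analytic and non-polynomial, let $\Omega\subset\mathbb R^d$ be bounded, and set $m=(2n-1)d$. For almost every $(\mathbf A,\mathbf b)$, the network $\sigma(\epsilon\mathbf A\mathbf x+\mathbf b)$ is moment injective on $\mathcal S_{\le n}(\Omega)$ for all sufficiently small $\epsilon>0$. The same holds on $\mathcal M_{\le n}(\Omega)$ with $m=(2n-1)(d+1)$.*

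To treat $\Omega=\mathbb R^d$, first apply $\tanh$ entrywise. Some such step is needed, as $\sigma=\sin$ with $n=d=1$ shows.

The finite witness theorem of [1] adds neurons until no collisions remain. We stop earlier, when the remaining collisions are too few to accumulate at a typical point. The idea of working near a single point comes from [6], where it is carried out with Hilbert schemes. We use the following theorem instead, proved in Appendix A.

**Theorem 3.2 (Local finite witness theorem).** *Let $\mathbb M\subseteq\mathbb R^p$ be a semianalytic set of dimension $D$. Let $F:\mathbb R^p\times\mathbb R^{p'}\to\mathbb R$ be analytic, with $F(\mathbf z;\cdot)\not\equiv0$ for every $\mathbf z\in\mathbb M$. For $\Theta=(\theta_1,\dots,\theta_m)$ put*
$$C_\Theta=\{\mathbf z\in\mathbb M: F(\mathbf z;\theta_i)=0\text{ for all }i\}.$$
*If each $\theta_i$ avoids a null set depending on $\theta_1,\dots,\theta_{i-1}$, then $\dim(\overline{C_\Theta}\setminus\mathbb M)\le D-m-1$.*

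*Proof of Theorem 3.1.* Write $\theta=(\mathbf a,b)$ for the parameters of one neuron, so that $\Theta=(\mathbf A,\mathbf b)$. Put
$$F=\sum_{i=1}^{2n}w_i\,\sigma(\mathbf a\cdot\mathbf x_i+b).$$

For multisets, fix $w_i=1$ for $i\le n$ and $w_i=-1$ for $i>n$. Let $\mathbb M$ be the set of $(\mathbf x_1,\dots,\mathbf x_{2n})$ whose two halves are different multisets. Here $D=2nd$.

For measures, let $\mathbb M$ be the set of $(\mathbf w,\mathbf x_1,\dots,\mathbf x_{2n})$ with $\|\mathbf w\|=1$ and pairwise distinct points. Here $D=2n(d+1)-1$.

In both cases $D-m-1=d-1$, and $\sum w_i\delta_{\mathbf x_i}\ne0$ on $\mathbb M$. A non-zero finitely supported measure cannot annihilate all the functions $\sigma(\mathbf a\cdot\mathbf x+b)$ [1, Proposition 3.2]. So Theorem 3.2 applies.

Call $(\Theta,\mathbf x)$ *bad* if every neighborhood of $\mathbf x$ contains all $2n$ points of some element of $C_\Theta$. In that case $\overline{C_\Theta}$ has an element whose $2n$ points all equal $\mathbf x$; for measures this uses compactness of the sphere of weights. That element is not in $\mathbb M$. So for $\Theta$ as in Theorem 3.2, the bad $\mathbf x$ form a set of dimension at most $d-1$.

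The set of bad pairs is Borel, being a countable intersection of projections of $\sigma$-compact sets. By Tonelli's theorem it is null. Now $((\mathbf A,\mathbf b),\mathbf x)$ is bad exactly when $((\mathbf A,\mathbf b+\mathbf A\mathbf x),\mathbf 0)$ is bad. Hence all slices with fixed $\mathbf x$ have the same measure, and that measure is zero.

For almost every $\Theta$, the network $f$ is therefore moment injective on $\mathcal S_n(\mathcal U)$, respectively $\mathcal M_{\le n}(\mathcal U)$, for some neighborhood $\mathcal U$ of $\mathbf 0$. Almost surely $f(\mathbf 0)\ne0$. Shrinking $\mathcal U$ until $\|f(\mathbf x)-f(\mathbf 0)\|<\|f(\mathbf 0)\|/2n$ on $\mathcal U$ also separates multisets of different sizes. Finally, $\epsilon\Omega\subseteq\mathcal U$ for small $\epsilon$. ∎

## 4 Failure of injectivity below $(2-o(1))nd$

We now state the lower bound with explicit constants.

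**Theorem 4.1.** *Let $N=2^j$ with $j\ge0$, let $n_0=2^{\ell_1}+\dots+2^{\ell_r}$ be the binary expansion of a positive integer, and let $n\ge Nn_0$. Put*
$$g=1+\ell_1+\dots+\ell_r,\qquad K=\lceil g\,2^g\log(2n_0d)\rceil,$$
*and suppose that*
$$1\le m\le N\big[(2n_0-r)d-40n_0^2K\big]. \tag{3}$$
*Let $\Omega\subseteq\mathbb R^d$ have non-empty interior. Then there is a compact set $\mathcal Z$ of pairs of distinct multisets in $\mathcal S_n(\Omega)$ such that every continuous $\Phi:\mathcal S_n(\Omega)\to\mathbb R^m$ satisfies $\Phi(X^+)=\Phi(X^-)$ for some $(X^+,X^-)\in\mathcal Z$.*

Theorem 2.1 follows by choosing $N$ and $n_0$ (Appendix D). To prove Theorem 4.1, we parameterize pairs of multisets by a product of spheres and force a collision by a Borsuk–Ulam theorem.

### 4.1 A Borsuk–Ulam theorem

Let $G=\mathbb F_2^h$. We identify $\chi$ in the dual space $G^*$ with the character $(-1)^\chi$. Appendix B recalls *Drinfeld's ring* $R$, a regular local ring of dimension $h$ with a distinguished element $t_\chi$ for each $\chi\in G^*$. If a complex representation $V$ of $G$ is the sum of the characters $\psi_1,\dots,\psi_k$, its *Euler class* is $e(V)=t_{\psi_1}\cdots t_{\psi_k}\in R$.

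**Theorem 4.2.** *Let $V_1,\dots,V_h$ and $U$ be unitary representations of $G$. Suppose that $e(V_1),\dots,e(V_h)$ is a regular sequence in $R$ and that $e(U)\notin(e(V_1),\dots,e(V_h))$. Then every continuous equivariant map $S(V_1)\times\dots\times S(V_h)\to U$ has a zero.*

We apply this theorem to the following data.

**Parameters.** Assumption (3) implies $d>20n_0K$. Let $q$ be the power of two with $2n_0K\le q<4n_0K$. Let $b$ be the largest odd multiple of $q$ with $2(b+K)\le d$, and put
$$a=b+K,\qquad c=(2n_0-r)b-K.$$
Then $b\ge q$ and $2b>d-18n_0K$, so (3) gives
$$m\le 2N(c-K). \tag{4}$$

**The group.** Put $\ell_0=j$ and $G_\beta=\mathbb F_2^{\ell_\beta}$ for $0\le\beta\le r$. Let
$$G=G_0\times G_1\times\dots\times G_r\times\mathbb F_2,\qquad h=j+g.$$
Let $\chi_{\beta,i}$, $1\le i\le\ell_\beta$, be the coordinates on $G_\beta$, and let $\xi$ be the coordinate on the last factor. Define subspaces of $G^*$ by
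$$H_{0,i}=\langle\chi_{0,1},\dots,\chi_{0,i}\rangle,\qquad H=H_{0,j},\qquad H_{\beta,i}=H+\langle\chi_{\beta,1},\dots,\chi_{\beta,i}\rangle\quad(\beta\ge1).$$

**The representations.** For $\Xi\subseteq G^*$, let $V(\Xi,k)$ be the space of functions $G\to\mathbb C^k$ whose Fourier expansion involves only characters in $\Xi$. It carries the translation action and the root-mean-square norm. For $1\le\beta\le r$ set
$$V_{0,i}=V(\chi_{0,i}+H_{0,i-1},K),\qquad V_{\beta,i}=V(\chi_{\beta,i}+H_{\beta,i-1},a),\qquad V_*=\bigoplus_{\beta=1}^rV(\xi+H_{\beta,\ell_\beta},b).$$
These are $h$ representations in total. The target is
$$U=V(\{\xi\},N(c-K))\oplus W^{\oplus g},\qquad W=V(G^*\setminus\{0\},1).$$
Thus $W$ is the space of functions on $G$ with mean zero.

**Proposition 4.3.** *These representations satisfy the hypotheses of Theorem 4.2.*

Theorem 4.2 is proved in Appendix B, and Proposition 4.3 in Appendix C.

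### 4.2 Proof of Theorem 4.1

Let $Y$ be the product of the $h$ spheres. We regard $\mathbb C^b\subseteq\mathbb C^a$ as subspaces of $\mathbb R^d$. Points will be indexed by the $Nn_0$ triples $\iota=(\beta,\gamma_0,\gamma_\beta)$ with $1\le\beta\le r$, $\gamma_0\in G_0$ and $\gamma_\beta\in G_\beta$.

For $\beta\ge1$, an element $v_{\beta,i}\in V_{\beta,i}$ is a function of $\gamma_0$ and the first $i$ coordinates of $\gamma_\beta$. It changes sign when the $i$-th coordinate is flipped. An element of $V_*$ is a family of vectors $u_\iota\in\mathbb C^b$. The subgroup $\ker\xi$ permutes these vectors, and the last factor of $G$ negates them.

*Step 1: cluster centers.* Suppose $j\ge1$. The group $G_0$ acts freely on $Y_0=\prod_iS(V_{0,i})$, because an element whose first non-zero coordinate is the $i$-th acts as $-1$ on $V_{0,i}$. Also $\dim Y_0<2KN\le Nd/2$.

Consider the tuples in $(\mathbb R^d)^{G_0}$ in which every entry occurs at least twice. They form a finite union of subspaces of codimension at least $Nd/2$, so their complement is $(Nd/2-2)$-connected. Extending over one free orbit of cells at a time, we obtain a $G_0$-equivariant map $P$ from $Y_0$ to this complement.

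The function $\rho(\gamma_0)=\min_{\gamma\ne\gamma_0}\|P_{\gamma_0}-P_\gamma\|$ then has positive mean at every point of $Y_0$. Multiplying $P$ by a positive continuous invariant function, we make this mean equal to $2r+1$. If $j=0$, put $P=0$ and $\rho=2r+1$.

*Step 2: points.* Fix a unit vector $\mathbf e\in\mathbb R^d$. For $y\in Y$ put
$$p_\iota=P_{\gamma_0}+2\beta\,\mathbf e+\sum_{i=1}^{\ell_\beta}3^{-i}v_{\beta,i}(\gamma_0,\gamma_\beta). \tag{5}$$
Regard $\rho$ and the $\|v_{\beta,i}(\cdot)\|^2$ with $\beta\ge1$ as $g$ functions on $G$. Subtracting their means gives an equivariant map $\kappa:Y\to W^{\oplus g}$.

Let $Z=\kappa^{-1}(0)$. On $Z$ we have $\rho\equiv2r+1$, and every value of every $v_{\beta,i}$ is a unit vector. The sum in (5) then has norm below $1/2$, so points with different $(\beta,\gamma_0)$ are distinct. If two indices share $(\beta,\gamma_0)$ and first differ in the $i$-th coordinate of $\gamma_\beta$, their points are at distance at least
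$$2\cdot3^{-i}-2\sum_{i'>i}3^{-i'}\ge3^{-i}.$$
So the $p_\iota$ are pairwise distinct on $Z$.

*Step 3: multisets.* By compactness there is $\eta>0$ such that, on $Z$, each $\eta\|u_\iota\|$ is less than half of every distance between two of the points. For $y\in Y$ let
$$X^\pm(y)=\{\!\{p_\iota\pm\eta u_\iota\}\!\},$$
padded with $n-Nn_0$ copies of the origin. For $y\in Z$, the equality $X^+(y)=X^-(y)$ would force every $u_\iota$ to vanish, which is impossible on $S(V_*)$.

Since $Y$ is compact, one dilation and translation moves all the multisets $X^\pm(y)$, $y\in Y$, into $\Omega$. Let $\mathcal Z=\{(X^+(y),X^-(y)):y\in Z\}$.

*Step 4: collision.* The multisets $X^\pm(y)$ are unchanged by $\ker\xi$ and are exchanged by the last factor of $G$. By (4) we may view $\Phi$ as taking values in $\mathbb C^{N(c-K)}$. Then
$$y\mapsto\big(\Phi(X^+(y))-\Phi(X^-(y)),\ \kappa(y)\big)$$
is a continuous equivariant map $Y\to U$. It has a zero by Theorem 4.2 and Proposition 4.3. This zero lies in $Z$ and gives the required pair. ∎

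### 4.3 More on the Borsuk–Ulam theorem

The sum in (5) is the epicycle construction of Hưng, described in [5]. The analogue of Theorem 4.2 in mod 2 cohomology is known; see [8]. It does not suffice for our argument, because the relevant coefficients are products of binomial coefficients, and these are usually even.

In $R$ an even coefficient need not vanish. The element $2$ is a unit multiple of $e(W)$, so each factor of $2$ only costs a controlled number of dimensions. For $G=\mathbb F_2^2$, this is the mechanism behind the non-immersion theorems of Astey [2] and Davis [9] for real projective spaces. We use Drinfeld's ring to carry it to groups of any rank. Step 1 keeps the relative loss independent of $N$, which makes (1) uniform in $n$.

## 5 Applications: Universal Approximation and Regular Maps

Both corollaries are proved in Appendix D.

### 5.1 Universal approximation of functions on multisets

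Let $\Omega\subset\mathbb R^d$ be compact with non-empty interior. Let $m_{\rm univ}$ be the least $m$ for which the functions $F\circ\hat f$, with continuous $f:\Omega\to\mathbb R^m$ and $F:\mathbb R^m\to\mathbb R$, are uniformly dense in $C(\mathcal S_n(\Omega))$. Here $f$ may depend on the target function. The bounds in [16] are $(n-1)d\le m_{\rm univ}\le2nd+1$.

**Corollary 5.1.** *We have $m_{\rm univ}\le(2n-1)d$, and $m_{\rm univ}=(2-o(1))nd$ as $\min(n,d)\to\infty$. For the upper bound, a single shallow network $f$ represents every target exactly.*

### 5.2 Regular maps

**Corollary 5.2.** *For $k\ge2$, let $m_{\rm reg}$ be the least $m$ for which a $k$-regular map $\mathbb R^d\to\mathbb R^m$ exists. Then $m_{\rm reg}\ge(k-\alpha(k))d-O_k(\log2d)$, and $m_{\rm reg}=(1+o(1))kd$ as $\min(k,d)\to\infty$.*

## 6 Conclusion

For large $n$ and $d$, a continuous injective encoding of multisets costs two coordinates per degree of freedom. Shallow analytic networks attain this cost, and no continuous architecture improves on it to leading order.

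The exact optimum remains open. The constants in (3) are large, and for small $d$ our bound does not improve on $nd$. Some condition on $d$ is necessary, since for $d=1,2$ the first $n$ real or complex power sums embed $\mathcal S_n(\mathbb R^d)$ in $\mathbb R^{nd}$.

## A Local finite witness theorem

We use two standard properties of a non-empty semianalytic set $C$ (see [3]). It is a countable union of connected analytic submanifolds, and $\dim(\overline C\setminus C)\le\dim C-1$.

*Proof of Theorem 3.2.* Let $C_i\subseteq\mathbb M$ be the semianalytic set defined by the first $i$ equations. We show by induction that $\dim C_i\le D-i$.

Write $C_{i-1}$ as a countable union of connected analytic submanifolds, and choose a point $\mathbf z$ in each. Every function $F(\mathbf z;\cdot)$ is analytic and not identically zero, so its zero set is null. Let $\theta_i$ avoid these countably many null sets. Then $F(\cdot;\theta_i)$ vanishes identically on none of the submanifolds, so its zero set has codimension at least one in each. This completes the induction.

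The theorem follows because $\overline{C_m}\setminus\mathbb M\subseteq\overline{C_m}\setminus C_m$. ∎

## B Borsuk–Ulam theorem

### B.1 Definitions and Background

Let $\Gamma$ be the universal deformation of a formal group law of height $h$ over $\mathbb F_2$. It is defined over $E^0=\mathbb Z_2[[u_1,\dots,u_{h-1}]]$. We use two published results.

**Fact B.1** (Goerss–Hopkins–Miller [13]). *There is an even periodic $E_\infty$ ring spectrum $E$ with $\pi_0E=E^0$ and formal group law $\Gamma$.*

**Fact B.2** (Drinfeld [10, Proposition 4.3]; see also [15]). *There is a complete regular local $E^0$-algebra $(R,\mathfrak m)$ of dimension $h$, finite over $E^0$ and with residue field $\mathbb F_2$, together with a homomorphism $\chi\mapsto t_\chi$ from $G^*$ to $(\mathfrak m,+_\Gamma)$, such that the images of a basis generate $\mathfrak m$ and*
$$y+_\Gamma y\ \sim\ \prod_{\chi\in G^*}(y-t_\chi)\quad\text{in }R[[y]].$$

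This is the ring $R$ of Section 4.1. Comparing coefficients of $y$ gives
$$2\sim\tau,\qquad\text{where }\ \tau=\prod_{\chi\ne0}t_\chi=e(W). \tag{6}$$

### B.2 Proof of Theorem 4.2

Use a basis $\chi_1,\dots,\chi_h$ of $G^*$ to embed $G$ as $\{\pm1\}^h$ in the torus $T=(S^1)^h$. Extend the character $\sum c_i\chi_i$, where $c_i\in\{0,1\}$, to the character $\prod z_i^{c_i}$ of $T$. This makes $U$ and the $V_i$ representations of $T$.

For a $T$-space $Z$, let $\mathsf C(Z)$ be the spectrum of maps from $(ET\times_TZ)_+$ to $E$. It is a module over the $E_\infty$ ring $\mathsf A=\mathsf C(\mathrm{pt})$. This ring is even periodic, with $\pi_0\mathsf A=E^0[[t_1,\dots,t_h]]$, where $t_i$ is the $E$-theory Euler class of $z_i$.

The map $\pi_0\mathsf A\to R$ given by $t_i\mapsto t_{\chi_i}$ is a surjection of regular local rings of dimensions $2h$ and $h$. Its kernel is therefore generated by a regular sequence $\zeta_1,\dots,\zeta_h$. The map sends the $E$-theory Euler classes of $V_i$ and $U$ to $e(V_i)$ and $e(U)$. It sends the Euler class of $z_i^2$ to $t_{\chi_i}+_\Gamma t_{\chi_i}=0$.

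Let $\mathsf A/\zeta_i$ be the cofiber of multiplication by $\zeta_i$, and define
$$\mathcal H^*(Z)=\pi_{-*}\big(\mathsf C(Z)\wedge_{\mathsf A}\mathsf A/\zeta_1\wedge_{\mathsf A}\dots\wedge_{\mathsf A}\mathsf A/\zeta_h\big).$$
This contravariant functor has three properties.

1. $\mathcal H^*(\mathrm{pt})$ is $R$ in even degrees and zero in odd degrees, because the $\zeta_i$ form a regular sequence.

2. The action of $\pi_0\mathsf A$ on $\mathcal H^*(Z)$ factors through $R$. Indeed, multiplication by $\zeta_i$ on $\mathsf A/\zeta_i$ is null after restriction to $\mathsf A$. It thus factors through a module map $\Sigma\mathsf A\to\mathsf A/\zeta_i$, which is null because $\pi_1(\mathsf A/\zeta_i)=0$.

3. For each unitary representation $V$ of $T$ there is a long exact Gysin sequence
$$\cdots\to\mathcal H^k(Z)\to\mathcal H^k(Z)\to\mathcal H^k(Z\times S(V))\to\mathcal H^{k+1}(Z)\to\cdots,$$
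whose first map is multiplication by the Euler class of $V$. It comes from the cofiber sequence of $\mathsf A$-modules $\mathsf C(Z)\to\mathsf C(Z)\to\mathsf C(Z\times S(V))$ given by the Thom isomorphism.

Let $Y=\prod S(V_i)$. Since the $e(V_i)$ form a regular sequence, properties 1 and 3 give
$$\mathcal H^0(Y)=R/(e(V_1),\dots,e(V_h)).$$
The space $T/G$ is the product of the unit circles of the characters $z_i^2$. Their Euler classes act as zero by property 2. By property 3, the map $\mathcal H^0(Y)\to\mathcal H^0(Y\times T/G)$ is therefore injective.

Suppose that some equivariant map $Y\to U$ has no zero. Normalize it to $\phi:Y\to S(U)$. Then $(y,zG)\mapsto z\,\phi(z^{-1}y)$ is a $T$-map $Y\times T/G\to S(U)$. By property 3, the element $e(U)\in\mathcal H^0(\mathrm{pt})$ vanishes in $\mathcal H^0(S(U))$. It thus vanishes in $\mathcal H^0(Y\times T/G)$, and hence in $\mathcal H^0(Y)$. This contradicts the hypothesis. ∎

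## C Non-vanishing of the Euler class

This appendix proves Proposition 4.3, in the notation of Section 4.1.

### C.1 Initial forms

The graded ring $\bigoplus_k\mathfrak m^k/\mathfrak m^{k+1}$ is the polynomial ring $\bar R=\operatorname{Sym}(G^*)$ over $\mathbb F_2$. Write $\bar f$ for the initial form of a non-zero $f\in R$, and call its degree the *order* of $f$. Initial forms are multiplicative, units have initial form $1$, and $\bar t_\chi=\chi$ for $\chi\ne0$.

Call $f_1,\dots,f_h\in\mathfrak m$ a *good system* if their initial forms have no common zero over $\overline{\mathbb F}_2$ other than the origin. Regular rings are Cohen–Macaulay, so a good system has the following standard properties.

* **(P1)** The $f_i$ form a regular sequence in $R$, and the $\bar f_i$ form one in $\bar R$.
* **(P2)** The $\bar f_i$ are algebraically independent, and $\bar R$ is free over $\mathbb F_2[\bar f_1,\dots,\bar f_h]$.
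* **(P3)** The initial form of every non-zero element of $(f_1,\dots,f_h)$ lies in $(\bar f_1,\dots,\bar f_h)$. This follows from (P1) by [17].

### C.2 Two lemmas

For $\Xi\subseteq G^*$ write $t(\Xi)=\prod_{\chi\in\Xi}t_\chi$. The first lemma replaces the formal group law by a quadratic recursion.

**Lemma C.1.** *For $0\le\beta\le r$ there are elements $x_{\beta,i}\sim t(\xi+H_{\beta,i})$ and $e_{\beta,i}\sim t(\chi_{\beta,i}+H_{\beta,i-1})$ such that $x_{0,0}=t_\xi$, $\ x_{\beta,0}=x_{0,j}$ for $\beta\ge1$, and*
$$x_{\beta,i}=x_{\beta,i-1}\,(x_{\beta,i-1}-e_{\beta,i})\qquad(1\le i\le\ell_\beta). \tag{7}$$

*Proof.* Let $H'\subseteq G^*$ be a subspace and let $\chi\in G^*$. Put $f(y)=\prod_{\psi\in H'}(y+_\Gamma t_\psi)$. The series $f(y)-f(t_\chi)$ is congruent to $y^{|H'|}$ modulo $\mathfrak m$, and it vanishes at the $|H'|$ distinct points $t_{\chi+\psi}$. Weierstrass preparation over the domain $R$ gives
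$$f(y)-f(t_\chi)\sim\prod_{\psi\in H'}(y-t_{\chi+\psi}).$$
Set $y=t_\xi$. Since $y-y'\sim y-_\Gamma y'$ for every formal group law, we obtain
$$t(\xi+H')-t(\chi+H')\sim t(\xi+\chi+H'). \tag{8}$$

Now argue inductively, with $H'=H_{\beta,i-1}$ and $\chi=\chi_{\beta,i}$. If $x_{\beta,i-1}=u\,t(\xi+H')$ for a unit $u$, put $e_{\beta,i}=u\,t(\chi+H')$ and define $x_{\beta,i}$ by (7). By (8),
$$x_{\beta,i}\sim t(\xi+H')\,t(\xi+\chi+H')=t(\xi+H_{\beta,i}).\qquad∎$$

Consider integer vectors $\mathbf k=(k_{\beta,i})$, indexed by $1\le\beta\le r$ and $1\le i\le\ell_\beta$. Put $w(\mathbf k)=\sum2^{i-1}k_{\beta,i}$. If the entries are non-negative, define
$$B_{\beta,\ell_\beta}=b,\qquad B_{\beta,i-1}=2B_{\beta,i}+k_{\beta,i},\qquad\Lambda_{\mathbf k}=\prod_{\beta,i}\binom{B_{\beta,i}+k_{\beta,i}-1}{k_{\beta,i}}.$$
Let $\mathbf k^0$ have all entries equal to $b$, so that $w(\mathbf k^0)=(n_0-r)b$. Put $s=\nu(\Lambda_{\mathbf k^0})$. The second lemma says that this valuation is small and is a strict local minimum.

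**Lemma C.2.** *We have $(2^g-1)(g+s)<K$. Moreover, if $\mathbf k=\mathbf k^0+\delta$, where $\delta\ne0$, all $\delta_{\beta,i}<K$, and $w(\delta)>-K$, then $\nu(\Lambda_{\mathbf k})>s$.*

*Proof.* Legendre's formula gives
$$\nu\binom{B+k-1}{k}=\sum_{Q=2,4,8,\dots}\Big(\Big\lfloor\frac{B+k-1}Q\Big\rfloor-\Big\lfloor\frac{B-1}Q\Big\rfloor-\Big\lfloor\frac kQ\Big\rfloor\Big), \tag{9}$$
and each summand is $0$ or $1$.

At $\mathbf k^0$ we have $B^0_{\beta,i}=(2^{\ell_\beta-i+1}-1)b$. This is an odd multiple of $q$, and $B^0_{\beta,i}+b\le n_0d$ for $i\ge1$. So each of the $g-1$ factors has valuation at most $\log(n_0d)$. Hence $g+s\le g\log(2n_0d)$, which proves the first claim.

The positive terms of $w(\delta)$ sum to at most $(n_0-1)K$. Since $w(\delta)>-K$, it follows that
$$\sum2^{i-1}|\delta_{\beta,i}|<2n_0K\le q.$$
Fix $(\beta,i)$ and write $B=B^0+\epsilon$ and $k=b+\delta_{\beta,i}$. Here $\epsilon=\sum_{i'>i}2^{i'-i-1}\delta_{\beta,i'}$, so $|\epsilon|+|\delta_{\beta,i}|<q$. We claim that no summand of (9) is smaller at $\mathbf k$ than at $\mathbf k^0$.

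For $Q\le q$ the summand at $\mathbf k^0$ is zero, because $Q$ divides $b$.

For $Q\ge2q$, note that $B-1\in[B^0-q,B^0+q)$ and $k\in[b-q,b+q)$. The endpoints of each interval are consecutive multiples of $2q$, so the last two floors are the same as at $\mathbf k^0$. The first floor does not decrease, because $B^0+b$ is a multiple of $2q$ and $B+k-1\ge B^0+b-q$. This proves the claim.

Finally, choose $(\beta,i)$ with $\delta_{\beta,i}\ne0$ and $i$ maximal. Then $\epsilon=0$, so $q$ divides $B$ but not $k$. For this factor the summand with $Q=q$ rises from $0$ to $1$. ∎

### C.3 Proof of Proposition 4.3

From now on $\beta$ ranges over $1,\dots,r$. Put
$$x=x_{0,j},\qquad\Pi=\prod_\beta x_{\beta,\ell_\beta}^{\,b},\qquad J=\big(e_{0,i}^K,\ e_{\beta,i}^a\big),\qquad I=J+(\Pi),$$
where all indices are included in $J$. The listed generators of $I$ are unit multiples of the Euler classes of $V_{0,i}$, $V_{\beta,i}$ and $V_*$.

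These generators form a good system. Indeed, the vanishing of their initial forms forces, in turn, the vanishing of each $\chi_{0,i}$, each $\chi_{\beta,i}$, and $\xi$. The same holds if $\Pi$ is replaced by $x$, and with any positive exponents. By (P1), it remains to prove that
$$e(U)=t_\xi^{N(c-K)}\tau^g\notin I. \tag{10}$$

*Step 1: reduction to $x$.* By (7), for every $k\ge0$,
$$x_{0,i}^{K+k}\in\big(x_{0,i-1}^{K+2k},\ e_{0,i}^K\big).$$
Iterating gives $x^c\in(t_\xi^{K+N(c-K)})+J$. So if (10) fails, then $x^c\tau^g\in I$. We assume this and derive a contradiction.

*Step 2: expansion.* By (P1), $R/J$ embeds in $(R/J)[x^{-1}]$. In the latter ring $e_{\beta,i}^a=0$. So (7) shows inductively that $x_{\beta,i}$ is invertible, with
$$x_{\beta,i}^{-B}=\sum_{k=0}^{a-1}\binom{B+k-1}{k}e_{\beta,i}^k\,x_{\beta,i-1}^{-2B-k}\qquad(B\ge1).$$
Write $e^{\mathbf k}=\prod e_{\beta,i}^{k_{\beta,i}}$ and $\delta=\mathbf k-\mathbf k^0$. Applying the expansion repeatedly, and using $n_0b+w(\mathbf k^0)=c+K$, we get
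$$x^c\,\Pi^{-1}=\sum_{0\le k_{\beta,i}<a}\Lambda_{\mathbf k}\,e^{\mathbf k}\,x^{c-n_0b-w(\mathbf k)}=\sum_{0\le k_{\beta,i}<a}\Lambda_{\mathbf k}\,e^{\mathbf k}\,x^{-K-w(\delta)}.$$

By assumption $\tau^gx^c\Pi^{-1}$ lies in $R/J$. The terms with $w(\delta)\le-K$ also lie in $R/J$, so we may discard them. The remaining terms have $\delta_{\beta,i}<K$ and $-K<w(\delta)<q$. Multiplying by $x^{q+K}$ gives, in $R$,
$$\tau^g\sum_{\substack{0\le k_{\beta,i}<a\\ w(\delta)>-K}}\Lambda_{\mathbf k}\,e^{\mathbf k}\,x^{q-w(\delta)}\ \in\ J+(x^{q+K}). \tag{11}$$

*Step 3: the initial form.* The element $x$ has order $N$, and $e_{\beta,i}$ has order $2^{i-1}N$. Hence all the monomials $e^{\mathbf k}x^{q-w(\delta)}$ in (11) have the same order. By (6), $\Lambda_{\mathbf k}\sim\tau^{\nu(\Lambda_{\mathbf k})}$. Lemma C.2 then shows that $\mathbf k^0$ gives the unique term of least order. By (P3),
$$\bar\tau^{\,g+s}\,\bar x^{\,q}\prod\bar e_{\beta,i}^{\,b}\ \in\ \big(\bar e_{0,i}^{\,K},\ \bar e_{\beta,i}^{\,b+K},\ \bar x^{\,q+K}\big).$$
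By (P2), $\bar R$ is free over the polynomial ring in the $\bar e_{0,i}$, the $\bar e_{\beta,i}$ and $\bar x$. We may therefore cancel the monomial and obtain
$$\bar\tau^{\,g+s}\in\big(\bar e_{0,i}^{\,K},\ \bar e_{\beta,i}^{\,K},\ \bar x^{\,K}\big). \tag{12}$$

*Step 4: a degree count.* The function $\lambda(\chi)=\prod_{\psi\in H}(\chi+\psi)\in\bar R$ is additive in $\chi$, since the polynomial whose roots are the elements of a finite additive subgroup is additive. Let $y_1,\dots,y_g$ be its values at the $\chi_{\beta,i}$ and at $\xi$.

Then $\bar x$ and each $\bar e_{\beta,i}$ are non-empty products of linear forms in the $y$'s. Also
$$\bar\tau=\bar e_{0,1}\cdots\bar e_{0,j}\cdot\Delta(y),$$
where $\Delta$ is the product of all $2^g-1$ non-zero linear forms in the $y$'s. So (12) implies
$$\big(\bar e_{0,1}\cdots\bar e_{0,j}\,\Delta(y)\big)^{g+s}\in\big(\bar e_{0,1}^{\,K},\dots,\bar e_{0,j}^{\,K}\big)+(y_1,\dots,y_g)^K. \tag{13}$$

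The $\bar e_{0,i}$ and the $y$'s are the initial forms of a good system. By (P2), relation (13) already holds in the polynomial ring that they generate. There the right side is a monomial ideal, and the left side is non-zero. Each monomial on the left has exponent $g+s$ in every $\bar e_{0,i}$ and total degree $(2^g-1)(g+s)$ in the $y$'s. Both numbers are below $K$ by Lemma C.2. This contradicts (13) and proves (10). ∎

## D Proofs

### D.1 Proofs for Section 2

*Proof of Theorem 2.1.* Moments of networks are continuous, so $m_{\rm cont}\le m_\sigma$. Theorem 3.1 gives $m_\sigma\le(2n-1)d$.

Let $L(n,d)$ be the maximum of the right side of (3) over all $N=2^j$ and $n_0$ with $Nn_0\le n$. By Theorem 4.1, $m_{\rm cont}>L(n,d)$. We show that $L(n,d)$ satisfies both lower bounds.

Taking $N=1$ and $n_0=n$ gives (2).

For (1), we may assume that $d$ is large, by increasing $C$. Put $\ell=\lfloor\sqrt{\log d}\rfloor$, and take the least $j\ge0$ for which $n_0=\lfloor n/2^j\rfloor<2^{\ell+1}$. Then $g\le1+\ell(\ell+1)/2$, so $2^g\le2^{1+\ell/2}\sqrt d$ and $n_0K=O(d^{2/3})$. Thus
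$$L(n,d)\ge Nn_0d\,\Big(2-\frac r{n_0}-O(d^{-1/3})\Big).$$
If $j=0$, then $Nn_0=n$ and $r/n_0\le\log(2n)/n$. If $j>0$, then $n_0\ge2^\ell$, so $Nn_0\ge(1-2^{-\ell})n$ and $r/n_0\le(\ell+1)2^{-\ell}$. Both cases give (1). ∎

A continuous $f$ that is moment injective on $\mathcal M_{\le n}(\Omega)$ is also moment injective on $\mathcal S_n(\Omega)$. This gives the lower bound for measures in Table 1.

### D.2 Proofs for Section 5

*Proof of Corollary 5.1.* Let $f$ be the network of Theorem 3.1. Then $\hat f$ is a homeomorphism from the compact space $\mathcal S_n(\Omega)$ onto its image. By Tietze's theorem, every continuous target has the form $F\circ\hat f$.

For the lower bound we use one point as a label, a device taken from [16]. Let $1\le m\le L(n-1,d)$. Choose a closed ball $\Omega'\subset\Omega$ such that $\Omega\setminus\Omega'$ is infinite, and let $\mathcal Z$ be given by Theorem 4.1 for $\mathcal S_{n-1}(\Omega')$.

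The set $\mathcal Z$ is compact and misses the diagonal. It is therefore a finite union of compact sets $\mathcal Z_i$, each of which has disjoint first and second projections. Choose distinct labels $\mathbf y_i\in\Omega\setminus\Omega'$ and put
$$\mathcal E^\pm=\bigcup_i\big\{X^\pm\uplus\{\!\{\mathbf y_i\}\!\}:(X^+,X^-)\in\mathcal Z_i\big\}.$$
These compact sets are disjoint, so some continuous target equals $1$ on $\mathcal E^+$ and $0$ on $\mathcal E^-$.

Every continuous $f:\Omega\to\mathbb R^m$ satisfies $\hat f(X^+)=\hat f(X^-)$ for a pair in some $\mathcal Z_i$. Adding $f(\mathbf y_i)$ preserves this equality. Hence every $F\circ\hat f$ has uniform error at least $1/2$, and $m_{\rm univ}>L(n-1,d)\ge(2-o(1))nd$. ∎

*Proof of Corollary 5.2.* Put $n=\lfloor k/2\rfloor$. The difference of two distinct multisets of size $n$ is a non-zero measure on at most $k$ points. A $k$-regular map is thus moment injective on $\mathcal S_n(\mathbb R^d)$. The lower bounds now follow from (1) and (2), since $2n-\alpha(n)=k-\alpha(k)$.

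The matching upper bound is due to [6]. It also follows from Theorem 3.1 for measures on $\lceil k/2\rceil$ points, which gives $m_{\rm reg}\le k(d+1)$. ∎
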